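\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Controllability of Semilinear Riemann--Liouville Systems by Scalar Non-instantaneous Impulses:\\ A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semilinear systems in a real Banach space with a Riemann--Liouville derivative of order $\eta\in(0,1)$ and fixed lower limit. During each non-instantaneous impulse the state is a scalar multiple of its value just before the impulse. The controller chooses the impulse times and the scalar factors, with no bound on their number or size. The linear part generates an arbitrary $C_0$-semigroup. The nonlinearity is Lipschitz on bounded sets, and obeys a polynomial growth condition if the initial datum is not zero. We determine the closure of the reachable set, which is always a linear subspace. For an autonomous system it is the smallest closed subspace that contains the initial datum and the range of the control operator and is invariant under the corresponding first-order equation. Every continuous path in that subspace can be approximated uniformly on a later interval free of impulses, with finitely many linear conditions met exactly. The control operator may be zero. Under the growth condition, the approximation needs only two fixed impulse maps, $x\mapsto-\beta x$ and $x\mapsto0$, for any given $\beta>0$.
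\end{abstract}

\section{Introduction}\label{s1}

A linear control system is approximately controllable exactly when no proper closed subspace contains the range of the control operator and is invariant under the free dynamics. For semilinear systems one usually has only sufficient conditions. Two kinds are common: range conditions on the control operator, due to Zhou \cite{HZ} and Naito \cite{Na}, and boundedness of the nonlinearity together with compactness of the semigroup. Both have been carried over to fractional equations, the first in \cite{LL} and the second in \cite{SRM}.

The memory of a fractional derivative has mostly appeared as an obstacle to control. Linear fractional diffusion is approximately controllable from any open set \cite{FY}. However, fractional systems cannot be brought to rest \cite{LZ}, and even null controllability at the final time fails for localized controls that are bounded in time \cite{CEM}.

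Non-instantaneous impulses, during which the state is prescribed on a whole time interval, were introduced by Hern\'andez and O'Regan \cite{HO}; see \cite{WIO} for controllability results of fractional order. Sahijwani, Sukavanam and Haq \cite{SSH} combined them with a Riemann--Liouville derivative whose lower limit stays at $0$. In their solution formula, each impulse enters all later intervals through a memory term. They estimate this term as a perturbation, and study approximate controllability for Lipschitz nonlinearities under smallness and range conditions. They ask for weaker assumptions on the nonlinearity and for finite-approximate controllability in the sense of \cite{Ma}.

We show that this memory term can do the work of a control. We consider the system of \cite{SSH} with scalar impulse maps $\psi_r(t,x)=c_r(t)x$:
\begin{equation}\label{sys}
\begin{aligned}
&{}_0D_t^\eta z(t)=Az(t)+Bu(t)+h(t,z(t)), && t\in\textstyle\bigcup_{r=0}^m(p_r,t_{r+1}],\\
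&z(t)=c_r(t)\,z(t_r^-), && t\in(t_r,p_r],\quad 1\le r\le m,\\
&{}_{p_r}I_t^{1-\eta}z(t)|_{t=p_r}=c_r(p_r)\,z(t_r^-), && 1\le r\le m,\\
&{}_0I_t^{1-\eta}z(t)|_{t=0}=z_0.
\end{aligned}
\end{equation}
Here $0<\eta<1$ and $0=p_0<t_1<p_1<\dots<p_m<t_{m+1}=a$. The spaces $Z$ and $U$ are real Banach spaces, $A$ generates a $C_0$-semigroup $T(t)$ on $Z$, and $B:U\to Z$ is bounded and linear, possibly zero. The function $h$ is continuous, and Lipschitz in $z$ on bounded sets. Nonzero integral data make solutions singular, and for such data we also need the growth condition (H2) of Section~\ref{s4}. Every globally Lipschitz $h$ satisfies it.

In \cite{SSH} the impulses are given. Here the controller chooses $m$, the times $t_r,p_r$ and the continuous real \emph{profiles} $c_r$, as well as $u$. For this problem we obtain a complete answer. Suppose for the moment that $h$ does not depend on $t$. Let $\K$ be the smallest closed subspace that contains $z_0$ and $BU$ and is invariant under the first-order equation
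\begin{equation}\label{first}
y'=Ay+h(y).
\end{equation}
\begin{itemize}
\item The closure of the reachable set is $\K$. In finite dimensions the reachable set itself is $\K$ (Theorem~\ref{main} and Corollary~\ref{crit}).
\item For $0<a_0<a$, every continuous path $[a_0,a]\to\K$ can be approximated uniformly, with finitely many linear conditions met exactly. All the impulses can be placed in an arbitrarily short initial interval (Theorem~\ref{main}).
\item Under (H2), the approximation can be achieved with the two constant profiles $-\beta$ and $0$, for any given $\beta>0$ (Theorem~\ref{two}).
\end{itemize}
Thus the invariant subspace test of linear theory decides the nonlinear problem globally. No compactness, smallness or range condition is needed, and the test does not involve $\eta$. We also determine the closure of the reachable set when $h$ depends on $t$.

For example, the fractional heat equation on $(0,\pi)$ with reaction term $z+\sin z$ and $B=0$ can be steered from $2\sin x+\sin 2x$ to any neighbourhood of any state. With $\eta=1$, or with the lower limit moved to $p_r$ after each impulse, the solution would have one sign at each time. Sign restrictions of this kind also appear in the multiplicative control of classical parabolic equations, even with controls that depend on the space variable \cite{CFK,DPU}.

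The proof has two main steps. First, an impulse stores the vector $z(t_r^-)$ in the memory, and its profile can be chosen so that this vector later acts as a force with an almost arbitrary scalar amplitude. Second, many such impulses realize a feedback that cancels the long tail of the memory. The system then follows \eqref{first} on a very short time scale, and the resulting states can be stored in turn.

Several ingredients have earlier sources. The density lemma behind the first step is an instance of the approximation property of nonlocal operators found by Dipierro, Savin and Valdinoci \cite{DSV}; see \cite{Bu,CDV} for fractional time derivatives and \cite{RS} for the duality method. The passage from tempered fractional dynamics to first-order dynamics is known in anomalous diffusion \cite{SWW}. Enlarging a set of directions by successively faster motions is in the spirit of Agrachev and Sarychev \cite{AS}. Memory is also exploited in inverse problems, where Janno \cite{Ja} recovers a general source in a linear equation of irrational order from later measurements. We know of no earlier use of impulses to turn past states into control directions.

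Section~\ref{s2} collects preliminary facts. Mild solutions are defined in Section~\ref{s3}, and their existence and stability are treated in Section~\ref{s4}. Section~\ref{s5} contains the controllability theorems, Section~\ref{s6} gives examples, and Section~\ref{s7} discusses limitations.

\section{Preliminary facts}\label{s2}

Fix $q\in(1/\eta,\infty)$, and $M\ge1$, $\omega\ge0$ with $\|T(t)\|\le Me^{\omega t}$. A sequence of functions \emph{converges boundedly} if it is uniformly bounded and converges at every point.

\begin{definition}
The Riemann--Liouville integral and derivative with lower limit $p$ are
\[
{}_pI_t^\eta z(t)=\frac1{\Gamma(\eta)}\int_p^t(t-\sigma)^{\eta-1}z(\sigma)\,d\sigma,\qquad
{}_pD_t^\eta z=\frac d{dt}\,{}_pI_t^{1-\eta}z .
\]
\end{definition}

For $\sigma>0$ let $\varpi(\sigma,\cdot)$ be the probability density on $(0,\infty)$ with Laplace transform $e^{-\sigma\lambda^\eta}$. Put
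\begin{equation}\label{S}
S(t)x=\int_0^\infty\varpi(\sigma,t)\,T(\sigma)x\,d\sigma,\qquad t>0.
\end{equation}
This is the operator $t^{\eta-1}T_\eta(t)$ of \cite{SSH}. We write $S_{A'}$ for the same kernel built from another generator $A'$. The following standard properties come from \eqref{S}; compare \cite{ZJ,LL}. The symbols $E_\eta$ and $E_{\eta,\eta}$ denote Mittag-Leffler functions.

\begin{lemma}\label{kernel}
The kernel $S$ is strongly continuous, $\|S(t)\|\le Mt^{\eta-1}E_{\eta,\eta}(\omega t^\eta)$, and $\Gamma(\eta)t^{1-\eta}S(t)\to I$ strongly as $t\downarrow0$. Its Laplace transform is $(\lambda^\eta-A)^{-1}$ for $\lambda^\eta>\omega$.
\end{lemma}

Write $(S*_pg)(t)=\int_p^tS(t-\sigma)g(\sigma)\,d\sigma$. By H\"older's inequality, $S*_p$ is bounded from $L^q(p,b;Z)$ to $C([p,b];Z)$. Let $\G(p,b)$ consist of the sums $g_1+g_2$ with $g_1\in L^q$ and $(t-p)^\eta g_2\in L^\infty$. For $g\in\G(p,b)$, the function $S*_pg$ is bounded and continuous on $(p,b]$.

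\begin{lemma}[Gronwall's inequality, {\cite[Section 7.1]{He}}]
If $e\ge0$ is bounded and measurable and $e\le\delta+C\,{}_pI_t^\eta e$ on $(p,b]$, then $e\le\delta E_\eta(C(b-p)^\eta)$.
\end{lemma}

The \emph{memory} of a function $z$ on $(s,p]$ is
\[
(\M_s^pz)(t)=\int_s^pj(t-\rho)z(\rho)\,d\rho\quad(t>p),\qquad
j(t)=\frac{\eta\,t^{-1-\eta}}{\Gamma(1-\eta)} .
\]
If $z$ is integrable, and bounded near $p$, then $\M_s^pz=O((t-p)^{-\eta})$. So the memory lies in $\G(p,b)$, though not always in $L^q$. We will use the identity
\begin{equation}\label{levy}
\int_0^\infty(1-e^{-\lambda t})j(t)\,dt=\lambda^\eta .
\end{equation}

\begin{lemma}\label{dense}
Let $s<p<a$. The functions $e_k^s(t)=j^{(k)}(t-s)/k!$, $k\ge0$, span a dense subspace of $C[p,a]$. The set $\{\M_s^pc:c\in C_c^\infty(s,p)\}$ is also dense in $C[p,a]$.
\end{lemma}

\begin{proof}
The span consists of the products of $(t-s)^{-1-\eta}$ with polynomials in $(t-s)^{-1}$, so it is dense by Weierstrass' theorem. If a measure $\Lambda$ on $[p,a]$ annihilates every $\M_s^pc$, then $\int j(t-\rho)\,d\Lambda(t)=0$ for $s<\rho<p$. Differentiating in $\rho$ shows that $\Lambda$ annihilates every $e_k^\rho$. Hence $\Lambda=0$.
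\end{proof}

\section{Construction of mild solution}\label{s3}

Splitting the integral at $p_r$ gives ${}_0D_t^\eta z={}_{p_r}D_t^\eta z-\M_0^{p_r}z$ for $t>p_r$. This leads to the following definition, taken from \cite{SSH}, where $\M_0^{p_r}z$ is called $\phi_r$. We write $h(z)$ for the function $t\mapsto h(t,z(t))$.

\begin{definition}
Let $x\in Z$ and $g\in\G(p,b)$. A \emph{solution} on $(p,b]$ of
\begin{equation}\label{basic}
z=S(\cdot-p)x+S*_p\big(h(z)+g\big)
\end{equation}
is a continuous function satisfying \eqref{basic} such that $(t-p)^{1-\eta}z(t)$ is bounded. If $x=0$, we require $z$ itself to be bounded.

A function $z:(0,a]\to Z$ is a \emph{mild solution} of \eqref{sys} if $z=c_r(\cdot)z(t_r)$ on each $(t_r,p_r]$ and $z$ is a solution of
\begin{equation}\label{mild}
z=S(\cdot-p_r)x_r+S*_{p_r}\big(h(z)+Bu+\M_0^{p_r}z\big)
\end{equation}
on each $(p_r,t_{r+1}]$. Here $x_0=z_0$, and $x_r=c_r(p_r)z(t_r)$ for $r\ge1$.
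\end{definition}

\begin{definition}
A \emph{strategy} consists of $m$, the times $t_r,p_r$, profiles $c_r\in C[t_r,p_r]$ and a control $u\in L^q(0,a;U)$. It is \emph{admissible} if a mild solution exists on $(0,a]$. The \emph{reachable set} consists of the values $z(a)$ for all admissible strategies. The system is \emph{approximately controllable from $z_0$} if this set is dense in $Z$.
\end{definition}

The next lemma says that moving the lower limit is legitimate for mild solutions.

\begin{lemma}\label{restart}
Let $f\in L^1(p,b;Z)$ belong to $L^q$ away from $p$, and let $z=S(\cdot-p)x+S*_pf$. If $p<p'<b$, then
\[
z=S*_{p'}\big(f+\M_p^{p'}z\big)\quad\text{on }(p',b].
\]
\end{lemma}

\begin{proof}
Put $Q=(\omega+1-A)^{-1}$ and $H(t)=t^{-\eta}Q/\Gamma(1-\eta)-AQ$. Laplace transformation shows that $H*S$ and $S*H$ both equal the constant $Q$. Since $Q$ is injective, it follows that an integrable function $z$ equals $S(\cdot-p)x+S*_pf$ almost everywhere if and only if
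\begin{equation}\label{integ}
Q\,{}_pI_t^{1-\eta}z(t)=Qx+\int_p^t(AQz+Qf)\,d\sigma\quad\text{for a.e. }t.
\end{equation}
Our $z$ is continuous on $(p,b]$, so \eqref{integ} holds for all $t>p$. The derivative of $t^{-\eta}/\Gamma(1-\eta)$ is $-j(t)$. Hence, for $t>p'$,
\[
{}_pI_t^{1-\eta}z(t)-{}_pI_t^{1-\eta}z(p')={}_{p'}I_t^{1-\eta}z(t)-\int_{p'}^t\M_p^{p'}z\,d\sigma .
\]
Subtracting \eqref{integ} at $p'$ from \eqref{integ} at $t$ therefore gives \eqref{integ} with $(p,x,f)$ replaced by $(p',0,f+\M_p^{p'}z)$. The asserted identity holds almost everywhere, and both sides are continuous.
\end{proof}

\section{Existence of mild solution}\label{s4}

We use the following assumptions.
\begin{itemize}
\item[(H1)] The map $h:[0,a]\times Z\to Z$ is continuous, and $h(t,\cdot)$ is Lipschitz on each bounded set, uniformly in $t$.
\item[(H2)] There are $\kappa>0$ and $0\le\nu<\eta/(1-\eta)$ such that, for all $t,x,y$,
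\[
\|h(t,x)-h(t,y)\|\le\kappa(1+\|x\|+\|y\|)^\nu\|x-y\| .
\]
\end{itemize}
\textbf{Standing assumption.} Condition (H1) holds. If (H2) does not hold, then $z_0=0$, only profiles with $c_r(p_r)=0$ are allowed, and $x=0$ in \eqref{basic}.

To \emph{truncate} a nonlinearity at radius $R$ means to compose it with the radial retraction onto the closed ball of radius $R$. The truncation of $h$ is bounded and globally Lipschitz in $z$.

\begin{lemma}\label{local}
Let $g\in\G(p,a)$. Equation \eqref{basic} has at most one solution on any interval $(p,b]$. It has one on some $(p,p+\delta]$, and
\begin{equation}\label{asym}
\Gamma(\eta)(t-p)^{1-\eta}z(t)\to x\qquad(t\downarrow p).
\end{equation}
If $h$ is globally Lipschitz in $z$, the solution exists on $(p,a]$. Under (H2), for small $\delta$, the solution is the pointwise limit on $(p,p+\delta]$ of the solutions $z_n$ obtained by replacing $(x,g)$ with $(0,\,g+n1_{(p,p+1/n)}x)$.
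\end{lemma}

\begin{proof}
Take $p=0$ and put $\xi=S(\cdot)x+S*_0g$.

\emph{Case 1: $x=0$.} Truncate $h$ at a radius larger than $\sup\|\xi\|$. Picard iteration gives a bounded solution of the truncated equation on $(0,a]$, and it solves \eqref{basic} for small $t$. If $h$ is globally Lipschitz, no truncation is needed. Uniqueness follows from Gronwall's inequality.

\emph{Case 2: (H2) holds.} Let $\xi_n$ be the analogue of $\xi$ for the modified data. Then $\|\xi(t)\|+\|\xi_n(t)\|\le C_0t^{\eta-1}$ with $C_0$ independent of $n$, and $\xi_n\to\xi$ locally uniformly on $(0,a]$. Put $\mu=\eta-\nu(1-\eta)>0$ and $|z|_\gamma=\sup_{(0,\delta]}t^\gamma\|z(t)\|$. On the ball $|z|_{1-\eta}\le C_0+1$, condition (H2) gives the Lipschitz factor $Ct^{\mu-\eta}$ at time $t$. For $\gamma=1-\eta$ and for $\gamma=1-\eta+\mu/2$,
\[
t^\gamma\int_0^t(t-\sigma)^{\eta-1}\sigma^{\mu-\eta-\gamma}\,d\sigma=C_\gamma t^\mu .
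\]
So, for small $\delta$, all the equations are contractions of this ball, with constant $1/2$ in both norms. The first norm gives existence and uniqueness in the ball, and the same estimate with Lemma~\ref{kernel} gives \eqref{asym}. In the second norm $\xi_n\to\xi$, so $z_n\to z$. Uniqueness near $0$ holds in every larger ball as well. In particular $z_n$ agrees near $0$ with the solution from Case 1, and is bounded. Beyond $\delta$, Lemma~\ref{restart} reduces the equation to Case 1.
\end{proof}

Applying the lemma to \eqref{mild} for $r=0,\dots,m$ gives the following.

\begin{theorem}
Every strategy has at most one mild solution. If $h$ is globally Lipschitz in $z$, every strategy is admissible.
\end{theorem}

\begin{lemma}\label{stab}
Let $z$ be a bounded continuous function with $z=\xi+S*_ph(z)$ on $(p,b]$. Assume the following.
\begin{itemize}
\item[(a)] The continuous functions $\xi_n$ converge boundedly to $\xi$ on $(p,b]$.
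\item[(b)] The strongly continuous kernels $S_n$ satisfy $\|S_n(t)\|\le Ct^{\eta-1}$ on $(0,b-p]$, and $S_n(t)\to S(t)$ strongly.
\item[(c)] On each ball of $Z$, for large $n$, the maps $h_n(t,x)$ are defined, piecewise continuous in $t$, and bounded and Lipschitz in $x$ uniformly in $n$ and $t$. Moreover $h_n\to h$ pointwise on $(p,b]\times Z$.
\end{itemize}
Then, for large $n$, the equation $z_n=\xi_n+S_n*_ph_n(z_n)$ has a bounded continuous solution on $(p,b]$, and $z_n-\xi_n\to z-\xi$ uniformly. The same holds with $\eta=1$ and $T$ in place of $S$.
\end{lemma}

\begin{proof}
Truncate $h_n$ at $R=1+\sup\|z-\xi\|+\sup_n\sup\|\xi_n\|$, and let $z_n$ solve the truncated equation. The function $e_n=\|(z_n-\xi_n)-(z-\xi)\|$ satisfies
\[
e_n\le C\,{}_pI_t^\eta e_n+C\|\xi_n-\xi\|_{L^q}+C\|h_n(z)-h(z)\|_{L^q}+\sup\|(S_n-S)*_ph(z)\| .
\]
The two $L^q$ norms tend to zero by dominated convergence. Also $(S_n-S)*_pf\to0$ uniformly for simple functions $f$, and hence for all $f\in L^q$. Gronwall's inequality gives $e_n\to0$ uniformly. Thus $\|z_n\|\le R$ for large $n$, and the truncation has no effect.
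\end{proof}

\section{Controllability results}\label{s5}

For $s\in[0,a]$, freeze the time in $h$ and let $\Phi_\tau^s(v)=y(\tau)$, where
\[
y(t)=T(t)v+\int_0^tT(t-\sigma)h(s,y(\sigma))\,d\sigma ,
\]
provided that $y$ exists on $[0,\tau]$. By Lemma~\ref{stab}, for fixed $\tau$ the map $(s,v)\mapsto\Phi_\tau^s(v)$ is continuous and its domain is open in $[0,a]\times Z$. Put $V_0=\R z_0+BU$.

\begin{definition}
A \emph{chain up to time $t$} is a finite sequence $x_1,\dots,x_n$, possibly empty, such that
\[
x_k=\Phi_{\tau_k}^{s_k}(v_k),\qquad v_k\in V_0+\spn\{x_1,\dots,x_{k-1}\},\qquad \tau_k>0,
\]
with $0\le s_1\le\dots\le s_n\le t$. Let $\K(t)$ be the closure of the union of the spaces $V_0+\spn\{x_1,\dots,x_n\}$ over all such chains.
\end{definition}

Two chains can be merged in order of time, so $\K(t)$ is a closed subspace. It is nondecreasing in $t$, and $\Phi_\tau^t(v)\in\K(t)$ whenever $v\in\K(t)$ and $\Phi_\tau^t(v)$ is defined. By continuity of $\Phi$, for $t>0$ it is enough to use chains with $0<s_1<\dots<s_n<t$. In particular,
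\begin{equation}\label{leftc}
\K(a)=\overline{\textstyle\bigcup_{s<a}\K(s)} .
\end{equation}
If $h$ does not depend on $t$, then every $\K(t)$ equals the space $\K$ of the introduction.

We first show that no strategy leaves these subspaces.

\begin{lemma}\label{inv}
Let $x\in\K(p)$, and let $g\in\G(p,b)$ satisfy $g(t)\in\K(t)$ almost everywhere. Then any solution of \eqref{basic} satisfies $z(t)\in\K(t)$ on $(p,b]$. When $x=0$, this remains true if $h(z)$ is replaced by $h(z)-nz$ in \eqref{basic}, for any $n\in\R$.
\end{lemma}

\begin{proof}
\emph{Case 1: $x=0$.} For small $\tau>0$ put
\[
A_\tau=\frac{T(\tau)-I}\tau,\qquad
h_\tau(t,y)=\frac1\tau\int_0^\tau T(\tau-\sigma)h\big(t,\Phi_\sigma^t(y)\big)\,d\sigma .
\]
Then $A_\tau y+h_\tau(t,y)=(\Phi_\tau^t(y)-y)/\tau$. For small $\tau$ we have $\|e^{tA_\tau}\|\le Me^{(\omega+1)t}$, and $e^{tA_\tau}\to T(t)$ strongly as $\tau\downarrow0$ \cite[Section 1.8]{Pa}. By \eqref{S}, the kernels $S_{A_\tau}$ satisfy condition (b) of Lemma~\ref{stab}. The maps $h_\tau$ satisfy condition (c). Hence the solutions of
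\[
z_\tau=S_{A_\tau}*_p\big(h_\tau(z_\tau)-nz_\tau+g\big)
\]
exist for small $\tau$, stay in a fixed ball, and converge pointwise to $z$. Since $A_\tau$ is bounded,
\[
z_\tau={}_pI_t^\eta\big(F_\tau(z_\tau)+g\big),\qquad F_\tau(t,y)=\frac{\Phi_\tau^t(y)-y}\tau-ny .
\]
Truncate $F_\tau$ at the radius of that ball. The truncated map is globally Lipschitz, and at time $t$ it sends $\K(t)$ into itself. As $\K(t)$ is nondecreasing, the Picard iterates starting from $0$ take their value at time $t$ in $\K(t)$. So do $z_\tau$ and $z$.

\emph{Case 2: $x\ne0$.} Case 1 and the last assertion of Lemma~\ref{local} give the claim on some $(p,p+\delta]$. The memory of this interval takes values in $\K(p+\delta)$. Lemma~\ref{restart} and Case 1 give the claim on the rest of $(p,b]$.
\end{proof}

For the converse we use an auxiliary system. Each impulse sets the state to zero, and the state sampled just before it is available afterwards as a control direction.

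\begin{definition}
A \emph{replay system} on $[s,b]$ is given by times
\[
s=t_0=p_0<t_1\le p_1<t_2\le\dots\le p_m<t_{m+1}=b,
\]
a force $g\in L^q(s,b;Z)$ and scalar functions $f_1,\dots,f_m\in L^q(s,b)$. Its \emph{solution} is a function $w$ that vanishes on each $(t_r,p_r]$ and is a bounded continuous solution of
\begin{equation}\label{replay}
w=S*_{p_r}\Big(h(w)+g+\sum_{k=1}^rf_k\,w(t_k)+\M_s^{t_r}w\Big)
\end{equation}
on each $(p_r,t_{r+1}]$. We allow $m=0$, and also impulses of length zero.
\end{definition}

\begin{lemma}\label{cont}
Suppose that a replay system has a solution $w$. Keep $s$, $b$ and the $t_r$ fixed. Let $p_r^n\ge p_r$ and $p_r^n\to p_r$ for $r\ge1$, and let $g^n\to g$ and $f_k^n\to f_k$ in $L^q$. Then the corresponding solutions $w^n$ exist for large $n$ and converge boundedly to $w$. If $m=0$, or if $p_m^n=p_m>t_m$, the convergence is uniform on $(p_m,b]$.
\end{lemma}

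\begin{proof}
Suppose that the claim holds up to time $t_r$. Let $\chi_n$ be the indicator function of $\{t>p_r^n\}$, with $p_0^n=s$. On $(p_r,t_{r+1}]$ the equation reads $w^n=\xi_n+S*_{p_r}(\chi_nh(w^n))$, where
\[
\xi_n=S*_{p_r}\Big[\chi_n\Big(g^n+\sum_{k\le r}f_k^n\,w^n(t_k)+\M_s^{t_r}w^n\Big)\Big].
\]
The first two terms of the force converge in $L^q$. The memory converges pointwise and is dominated by $C(t-t_r)^{-\eta}$. So $\xi_n$ converges boundedly, and Lemma~\ref{stab} applies with $h_n=\chi_nh$. If $r=0$ or $p_r>t_r$, the whole force converges in $L^q$, and the convergence is uniform.
\end{proof}

The next lemma is the central step. A replay system can run the first-order equation for any given length of time, while using very little real time and leaving very little memory.

\begin{lemma}\label{fast}
Let $0\le s<a$, $\tau>0$ and $\epsilon>0$, and suppose that $\Phi_\tau^s(v)$ is defined. There is a replay system on an interval $[s,b]$, with $b<\min(a,s+\epsilon)$, whose impulses have positive length, whose force is $g=\gamma v$ with $\gamma$ a bounded scalar function, and whose solution satisfies
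\[
\|w(b)-\Phi_\tau^s(v)\|<\epsilon,\qquad \int_s^b\|w(t)\|\,dt<\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: replacing the initial value by a force.} Let $\alpha\ge0$ be continuous on $[0,\tau]$ with integral $1$. As its support shrinks to $0$, the functions $T*_0(\alpha v)$ converge boundedly to $T(\cdot)v$ on $(0,\tau]$. By Lemma~\ref{stab} we can fix $\alpha$ so that the equation
\[
y=T*_0F,\qquad F(t)=h(s,y(t))+\alpha(t)v,
\]
has a solution on $[0,\tau]$ with $\|y(\tau)-\Phi_\tau^s(v)\|<\epsilon$. Until the end of Step 4, truncate $h$ at $R=\sup\|y\|+1$. Let $L>0$ be a Lipschitz constant of the truncation.

\emph{Step 2: tempering the kernel.} For large $N$ put
\[
K(t)=e^{-Nt}S_{A+N^\eta}(t),\qquad \ell=\eta N^{\eta-1},\qquad K_N(t)=\ell K(\ell t).
\]
Note that $\ell\to0$ as $N\to\infty$. By \eqref{S},
\[
K_N(t)=\int_0^\infty\varpi_N(\sigma,t)T(\sigma)\,d\sigma,\qquad
\varpi_N(\sigma,t)=\ell\,e^{N^\eta\sigma-N\ell t}\,\varpi(\sigma,\ell t).
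\]
The Laplace transform of $\varpi_N(\sigma,\cdot)$ is $e^{-\sigma\Lambda_N(\lambda)}$, where
\[
\Lambda_N(\lambda)=N^\eta\Big[\Big(1+\frac\lambda{\eta N^\eta}\Big)^\eta-1\Big]\longrightarrow\lambda\qquad(N\to\infty).
\]
Thus $\varpi_N(\sigma,t)\,dt$ is a probability measure, and it converges weakly to the point mass at $\sigma$. Fix $\lambda>\omega+2ML$. For large $N$ we have $\Lambda_N(\lambda)\ge\omega+2ML$, and so
\begin{equation}\label{Kbound}
\int_0^\infty e^{-\lambda t}\|K_N(t)\|\,dt\le\frac M{\Lambda_N(\lambda)-\omega}\le\frac1{2L}.
\end{equation}
Consequently the map
\[
\Psi_N(\zeta)=K_N*_0\big(h(s+\ell\,\cdot\,,\zeta(\cdot))+\alpha v\big)
\]
is a contraction of $C([0,\tau];Z)$, with constant $1/2$ in the norm $\sup e^{-\lambda t}\|\zeta(t)\|$. Let $y_N$ be its fixed point.

We claim that $y_N\to y$ uniformly. It is enough to show that $\Psi_N(y)\to y$ uniformly. We have $h(s+\ell t,y(t))\to h(s,y(t))$ uniformly, so by \eqref{Kbound} it remains to show that $K_N*_0F\to y$ uniformly. Extend $F$ by zero to negative times. Then
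\[
(K_N*_0F)(t)-y(t)=\int_0^\infty T(\sigma)\int_0^\infty\big[F(t-\rho)-F(t-\sigma)\big]\varpi_N(\sigma,\rho)\,d\rho\,d\sigma .
\]
Evaluate this at points $t=t^{(N)}\in[0,\tau]$ that converge to some $t^*$. Since $F$ is continuous except at $0$, the inner integral tends to zero for every $\sigma\ne t^*$. Its norm is at most
\[
\sup\|F\|\,\Big(\int_0^\tau\varpi_N(\sigma,\rho)\,d\rho+1_{\{\sigma\le\tau\}}\Big)
\le\sup\|F\|\,\big(e^{\lambda\tau-(\omega+2ML)\sigma}+1_{\{\sigma\le\tau\}}\big).
\]
Dominated convergence proves the claim.

Now fix $N$ so large that, with $b=s+\ell\tau$, the function $Y(t)=y_N((t-s)/\ell)$ satisfies
\begin{equation}\label{Y}
\sup\|Y\|<R,\qquad\|Y(b)-\Phi_\tau^s(v)\|<\epsilon,\qquad\int_s^b\|Y\|\,dt<\epsilon,
\end{equation}
and that $b<\min(a,s+\epsilon)$. With $\gamma(t)=\alpha((t-s)/\ell)$ we have $Y=K*_s(h(Y)+\gamma v)$.

\emph{Step 3: tempering is a scalar feedback.} Put $j_N(t)=(1-e^{-Nt})j(t)\ge0$. By \eqref{levy}, its integral is $N^\eta$ and its Laplace transform is $(\lambda+N)^\eta-\lambda^\eta$. The transform of $K$ is $((\lambda+N)^\eta-N^\eta-A)^{-1}$. Comparing transforms gives $K=S+S*(N^\eta K-j_N*K)$. Therefore
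\[
Y=S*_s\big(h(Y)+\gamma v+\mathcal FY\big),\qquad \mathcal FY=N^\eta Y-j_N*_sY .
\]
For bounded $\zeta$ we have $\|\mathcal F\zeta(t)\|\le2N^\eta\sup_{[s,t]}\|\zeta\|$.

\emph{Step 4: sampling the feedback.} Let $t_r=s+r(b-s)/(m+1)$ and $P\zeta=\sum_{r=1}^m1_{(t_r,t_{r+1}]}\zeta(t_r)$. Then
\[
\mathcal FP\zeta=\sum_{r=1}^mf_r\,\zeta(t_r),\qquad f_r=\mathcal F1_{(t_r,t_{r+1}]} .
\]
Each $f_r$ is a bounded scalar function that vanishes on $[s,t_r]$. Solve
\[
w=S*_s\big(h(w)+\gamma v+\mathcal FPw\big)
\]
one interval at a time. The nondecreasing function $e(t)=\sup_{[s,t]}\|w-Y\|$ satisfies
\[
e\le C\,{}_sI_t^\eta e+C\sup\|PY-Y\|,
\]
with $C$ independent of $m$. Since $Y$ is continuous and $Y(s)=0$, we have $PY\to Y$ uniformly as $m\to\infty$. Hence $w\to Y$ uniformly. Fix $m$ so that $w$ satisfies \eqref{Y}. The truncation then has no effect.

By Lemma~\ref{restart}, $w$ solves a replay system with $p_r=t_r$. By Lemma~\ref{cont}, the two required inequalities persist when each $p_r$, $r\ge1$, is increased slightly.
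\end{proof}

We now attach replay systems to the initial datum. Let $z^0$ be the local solution of \eqref{basic} with $p=0$, $x=z_0$ and $g=0$.

\begin{definition}
A \emph{programme} on $(0,b]$ consists of times $0<t_1<p_1<\dots<t_m<p_m\le t_{m+1}=b$ with $m\ge1$, a control $u\in L^q$ vanishing on $(0,t_1]$, scalar functions $f_1,\dots,f_m\in L^q$, and a function $w$ with the following properties. It equals $z^0$ on $(0,t_1]$ and vanishes on each $(t_r,p_r]$. On $(p_r,t_{r+1}]$, $r\ge1$, it is a bounded solution of \eqref{replay} with $s=0$ and $g=Bu$.

If $p_m=b$, we say that the programme \emph{ends at} $b$. Its \emph{stored space} and its \emph{residual memory} are then
\[
V=BU+\spn\{w(t_1),\dots,w(t_m)\},\qquad \phi=\M_0^{t_m}w\in C([b,a];Z).
\]
\end{definition}

Three observations follow directly from \eqref{mild} and \eqref{replay}.
\begin{itemize}
\item[(P1)] After $p_1$, a programme is a replay system with force $Bu+f_1w(t_1)+\M_0^{t_1}w$. So Lemma~\ref{cont} applies to it.
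\item[(P2)] If a programme ends at $s$, the values of $u$ and the $f_k$ after $s$ are free. It can therefore be continued by any solvable replay system that starts at $s$, has impulses of positive length, and has force $\phi+\sum_i\gamma_ix_i$. Here the sum is finite, $\gamma_i\in L^q$ and $x_i\in V$.
\item[(P3)] Suppose that a programme on $(0,a]$ has $p_m<a$, and that $f_k=\M_{t_k}^{p_k}c_k$ on $(p_k,a)$ with $c_k\in C_c^\infty(t_k,p_k)$ for all $k$. Replace $w$ by $c_k(\cdot)w(t_k)$ on each $(t_k,p_k]$. The result is a mild solution of \eqref{sys}.
\end{itemize}

\begin{lemma}\label{store}
Let $0<s<a$, let $F\subset\K(s)$ be finite, and let $\epsilon>0$. There is a programme ending at $s$ such that $\sup_{[s,a]}\|\phi\|<\epsilon$ and $\operatorname{dist}(x,V)<\epsilon$ for all $x\in F$.
\end{lemma}

\begin{proof}
Call a finite set \emph{storable at $s$} if this conclusion holds for every $\epsilon$. Finite subsets of the span of a storable set are storable. So is any finite set that can be approximated arbitrarily well by storable sets. It therefore suffices to prove the two claims below and apply them along a chain with $0<s_1<\dots<s_n<s$.

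\emph{Claim 1. Every finite subset of $V_0$ is storable at every $s$.} Use the single impulse $(t_1,s]$ and let $t_1\downarrow0$. By \eqref{asym}, $\operatorname{dist}(z_0,V)\to0$. Also $\|\phi\|\le j(s-t_1)\int_0^{t_1}\|z^0\|\,dt\to0$.

\emph{Claim 2. Let $F$ be storable at $s$, let $v\in\spn F$, and let $x=\Phi_\tau^s(v)$. Then $F\cup\{x\}$ is storable at every $s'\in(s,a)$.} By Lemma~\ref{fast} there is a replay system on $[s,b]$, with $b<(s+s')/2$ and force $\gamma v$, such that
\begin{equation}\label{two-ineq}
\|w(b)-x\|<\epsilon,\qquad j\Big(\frac{s'-s}2\Big)\int_s^b\|w\|\,dt<\frac\epsilon2 .
\end{equation}
Fix this system. By Lemma~\ref{cont} there is $\delta\in(0,\epsilon/2)$ such that the solution exists and \eqref{two-ineq} persists for every force $\gamma v'+\phi$ with $\|v'-v\|<\delta$ and $\sup\|\phi\|<\delta$.

Only now choose a programme ending at $s$. Require that its residual memory be smaller than $\delta$, and that its stored space come within $\delta$ of each point of $F\cup\{v\}$. Continue it by the fixed replay system, using (P2), and add the impulse $(b,s']$. The new stored space contains the old one and $w(b)$. The new residual memory is $\phi+\M_s^bw$, which is smaller than $\epsilon$ on $[s',a]$.
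\end{proof}

It follows that after time $s$ the system behaves as if every direction of $\K(s)$ were actuated.

\begin{lemma}\label{transfer}
Let $0<s<a$ and $\epsilon>0$. Let $\theta\mapsto g_\theta\in L^q(s,a;\K(s))$ be continuous on a compact metric space $\Theta$. Suppose that $Y_\theta=S*_s(h(Y_\theta)+g_\theta)$ has a solution on $[s,a]$ for every $\theta$. Then there are admissible strategies, with common times, $p_m=s$ and profiles in $C_c^\infty(t_r,p_r)$, whose solutions satisfy
\[
\sup_{[s,a]}\|z_\theta-Y_\theta\|<\epsilon\qquad(\theta\in\Theta),
\]
and for which $\theta\mapsto z_\theta\in C([s,a];Z)$ is continuous.
\end{lemma}

\begin{proof}
By Lemma~\ref{cont} with $m=0$ and compactness, there is $\delta>0$ such that every force within $3\delta$ of $g_\theta$ in $L^q$ has a solution within $\epsilon/2$ of $Y_\theta$. Choose a finite partition of unity $(\alpha_i)$ on $\Theta$ and simple $\K(s)$-valued functions $g_i$ such that $\|\sum_i\alpha_i(\theta)g_i-g_\theta\|_{L^q}<\delta$ for all $\theta$.

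Apply Lemma~\ref{store} to the values of the $g_i$. It gives a programme ending at $s$ with $\|\phi\|_{L^q}<\delta$, and simple $V$-valued functions $g_i'$ with $\|g_i'-g_i\|_{L^q}<\delta$. Write $g_i'=Bu_i+\sum_kf_{k,i}\,w(t_k)$ on $(s,a)$, with simple functions $u_i$ and $f_{k,i}$. Before $s$, let $u_i$ and $f_{k,i}$ be the data of the programme. By (P2), the data $\sum_i\alpha_i(\theta)u_i$ and $\sum_i\alpha_i(\theta)f_{k,i}$ define programmes on $(0,a]$ whose solutions are within $\epsilon/2$ of $Y_\theta$ on $[s,a]$.

Finally, use Lemma~\ref{dense} to approximate each $f_{k,i}$ in $L^q(p_k,a)$ by $\M_{t_k}^{p_k}c_{k,i}$, with $c_{k,i}\in C_c^\infty(t_k,p_k)$. By (P1), Lemma~\ref{cont} and compactness, close enough approximations change the solutions on $[s,a]$ by less than $\epsilon/2$, and the new solutions are continuous in $\theta$. By (P3) they are mild solutions for the profiles $\sum_i\alpha_i(\theta)c_{k,i}$.
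\end{proof}

\begin{theorem}\label{main}
Under the standing assumption of Section~\ref{s4}, the following hold.
\begin{itemize}
\item[(i)] Every mild solution of \eqref{sys} satisfies $z(t)\in\K(t)$ for $0<t\le a$.
\item[(ii)] Let $y\in\K(a)$ and $\epsilon>0$, and let $\Pi:Z\to\R^d$ be bounded and linear. There is an admissible strategy with
\[
\|z(a)-y\|<\epsilon,\qquad\Pi z(a)=\Pi y .
\]
\item[(iii)] Let $0<s<a_0<a$ and suppose that $\K(s)=\K(a)$, as is always the case when $h$ does not depend on $t$. Let $y\in C([a_0,a];\K(a))$ and $\epsilon>0$, and let $\Pi:C([a_0,a];Z)\to\R^d$ be bounded and linear. There is an admissible strategy with $p_m=s$ and
\[
\sup_{[a_0,a]}\|z-y\|<\epsilon,\qquad\Pi z=\Pi y .
\]
\end{itemize}
In (ii) and (iii) the profiles can be taken in $C_c^\infty(t_r,p_r)$.
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{inv} by induction on $r$. Indeed, if it holds up to $t_r$, then it holds on $(t_r,p_r]$, and $x_r$, $Bu$ and $\M_0^{p_r}z$ take their values in $\K(p_r)$.

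We prove (ii) and (iii) together. Let $E=\K(a)$ in (ii) and $E=C([a_0,a];\K(a))$ in (iii). By (i), the final value or the restriction of a mild solution $z$ is an element $\bar z$ of $E$. Replacing $\R^d$ by $\Pi E$, we may assume that $\Pi|_E$ has a linear right inverse $J$.

In case (ii), \eqref{leftc} lets us take the range of $J$ in $\bigcup_{s<a}\K(s)$. We may also replace $y$ by $y'+J\Pi(y-y')$, where $y'$ lies in this union and is close to $y$. So we may assume that $y$ and the range of $J$ lie in $\K(s_0)$ for some $s_0<a$.

Let $\Theta\subset\R^d$ be a closed ball about $0$ on which $\|J\theta\|<\epsilon/2$, and put $y_\theta=y+J\theta$. It is enough to find, for every $\delta>0$, strategies such that
\begin{equation}\label{family}
\theta\mapsto\bar z_\theta\ \text{is continuous},\qquad\|\bar z_\theta-y_\theta\|_E<\delta\quad(\theta\in\Theta).
\end{equation}
For small $\delta$, the map $\theta\mapsto\Pi(y_\theta-\bar z_\theta)$ then sends $\Theta$ into itself. It has a fixed point by Brouwer's theorem. At that point $\Pi\bar z_\theta=\Pi y$ and $\|\bar z_\theta-y\|_E<\epsilon$.

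\emph{Case (ii).} For $s\in(s_0,a)$ take the constant force $g_\theta=\Gamma(1+\eta)(a-s)^{-\eta}y_\theta$. By Lemma~\ref{kernel}, $S*_sg_\theta$ is bounded independently of $s$ and $\theta$. Its value at $a$ tends to $y_\theta$ as $s\uparrow a$, uniformly in $\theta$. Truncation shows that $Y_\theta$ exists for $s$ near $a$ and differs from $S*_sg_\theta$ by $O((a-s)^\eta)$. Lemma~\ref{transfer} now gives \eqref{family}.

\emph{Case (iii).} Extend $y_\theta$ continuously, by zero on $(-\infty,s]$ and affinely on $[s,a_0]$. For $n>\omega$, formula \eqref{S} gives
\[
\int_0^\infty\|S_{A-n}\|\,dt\le\frac M{n-\omega},\qquad\int_0^\infty S_{A-n}\,dt=(n-A)^{-1}.
\]
It also gives $n\int_\rho^\infty\|S_{A-n}\|\,dt\to0$ for each $\rho>0$, because $\int_\rho^\infty\varpi(\sigma,t)\,dt\to0$ as $\sigma\downarrow0$. Since $n(n-A)^{-1}\to I$ strongly, we get $nS_{A-n}*_sy_\theta\to y_\theta$, uniformly in $t$ and $\theta$.

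Truncate $h$ at $1+\sup_{t,\theta}\|y_\theta(t)\|$. For large $n$ the equation
\[
Y_\theta=S_{A-n}*_s\big(h(Y_\theta)+ny_\theta\big)
\]
is a contraction. Its solution is continuous in $\theta$ and tends uniformly to $y_\theta$, so the truncation has no effect for large $n$. Since $S_{A-n}=S-nS*S_{A-n}$, we have
\[
Y_\theta=S*_s\big(h(Y_\theta)-nY_\theta+ny_\theta\big).
\]
By Lemma~\ref{inv}, $Y_\theta$ takes values in $\K(a)=\K(s)$. Lemma~\ref{transfer} with $g_\theta=n(y_\theta-Y_\theta)$ gives \eqref{family}.
\end{proof}

\begin{corollary}\label{crit}
Under the standing assumption, the closure of the reachable set is $\K(a)$. Hence \eqref{sys} is approximately controllable from $z_0$ if and only if $\K(a)=Z$. If $\dim Z<\infty$, the reachable set equals $\K(a)$.
\end{corollary}

\begin{proof}
Use (i) and (ii), with $\Pi$ an isomorphism when $\dim Z<\infty$.
\end{proof}

The criterion can often be checked without solving a nonlinear equation.

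\begin{corollary}\label{split}
Suppose in addition that $h$ does not depend on $t$, that $h(0)=0$, and that $h$ has a bounded linear G\^ateaux derivative $L$ at $0$. Let $T_L$ be the semigroup generated by $A+L$. Then $\K$ is the smallest closed subspace that contains $z_0$ and $BU$ and is mapped into itself by $h-L$ and by every $T_L(t)$.

In particular, if the linear system $y'=(A+L)y+Bu$ is approximately controllable, then $\K=Z$.
\end{corollary}

\begin{proof}
Let $X$ be a closed subspace invariant under $\Phi$, and let $x\in X$. Lemma~\ref{stab} with $h_n(y)=nh(y/n)$ gives $n\Phi_\tau(x/n)\to T_L(\tau)x$. So $T_L(\tau)x\in X$. Moreover,
\[
\Phi_\tau(x)-T_L(\tau)x=\int_0^\tau T_L(\tau-\sigma)(h-L)(\Phi_\sigma(x))\,d\sigma .
\]
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $(h-L)(x)\in X$. Conversely, if $X$ is invariant under $T_L$ and $h-L$, this integral equation can be solved within $X$. The last assertion holds because $\K$ contains every state that the linear system reaches from $0$.
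\end{proof}

The profiles used so far may be very large. We now show that two fixed constant profiles suffice. The amplification comes from the singularity \eqref{asym} that follows an impulse.

\begin{lemma}\label{burst}
Assume (H1) and (H2), and fix $\beta>0$. Let a mild solution be given up to a time $t'>0$ that lies in no impulse interval, and put $x=z(t')$. Let $t'<p<a$, $f\in C[p,a]$ and $\delta>0$. The solution can be continued on $(t',p]$, with $u=0$ and finitely many impulses of constant profile $-\beta$ or $0$, so that
\[
\sup_{[p,a]}\|\M_{t'}^pz-fx\|<\delta .
\]
The last of these impulses has profile $0$ and ends at $p$.
\end{lemma}

\begin{proof}
If $x=0$, use one impulse of profile $0$. Let $x\ne0$ and $p'=(t'+p)/2$. All memories below are measured in $C([p,a];Z)$. Say that the solution is \emph{in position} $(s,y)$ if $s<p'$ is the end of an impulse during which $z$ has the constant value $y\ne0$.

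From such a position, let the solution run freely for a time $\tau$, and then start an impulse of profile $-\beta$. Its value is $Y=-\beta z(s+\tau)$. By \eqref{asym}, as $\tau\downarrow0$,
\begin{equation}\label{flip}
\|Y\|\to\infty,\qquad\frac Y{\|Y\|}\to-\frac y{\|y\|},\qquad\M_s^{s+\tau}z\to0 .
\end{equation}

We prove the following by induction on $k\ge-1$. \emph{From any position $(s,y)$, and for any $\varphi\in\spn\{e_0^s,\dots,e_k^s\}$, impulses of profile $-\beta$ lead to a position $(s',y')$ with $\M_s^{s'}z$ as close to $\varphi y$ as we wish.}

For $k=-1$ we have $\varphi=0$ and take $s'=s$. Now let $\varphi=\sum_{i\le k}\mu_ie_i^s$, where we may assume $\mu_k\ne0$. Apply \eqref{flip} once if $\mu_k<0$. If $\mu_k>0$, apply it twice, making the first impulse so short that its memory is negligible. In this way we start an impulse at a time $s_1$ arbitrarily close to $s$, with $\M_s^{s_1}z$ arbitrarily small. Its value $Y$ is arbitrarily large, and
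\[
\tilde y=\sgn(\mu_k)\,\|y\|\,Y/\|Y\|
\]
is arbitrarily close to $y$. End this impulse at $s_2=s_1+\ell$, where
\[
\|Y\|\,\frac{\ell^{k+1}}{k+1}=|\mu_k|\,\|y\| .
\]
Then $\ell$ is arbitrarily small. Taylor's formula for $j$ gives
\[
\M_{s_1}^{s_2}z=\mu_ke_k^{s_2}\,\tilde y+\sum_{i<k}\frac{\ell^{i+1}}{i+1}\,e_i^{s_2}\,Y+O(\ell),
\]
with a constant that does not depend on $Y$. Fix these choices. In position $(s_2,Y)$, apply the induction hypothesis to
\[
\sum_{i<k}\Big(\mu_i\sgn(\mu_k)\frac{\|y\|}{\|Y\|}-\frac{\ell^{i+1}}{i+1}\Big)e_i^{s_2}.
\]
The total memory is then arbitrarily close to $\sum_{i\le k}\mu_ie_i^{s_2}\tilde y$, and hence to $\varphi y$. This completes the induction.

Now begin with a very short impulse of profile $-\beta$ at $t'$. It leads to a position $(s,-\beta x)$ with negligible memory. By Lemma~\ref{dense}, we can apply the statement just proved to a function $\varphi$ close to $-f/\beta$. Finish with a very short free interval, followed by an impulse of profile $0$ that lasts until $p$.
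\end{proof}

\begin{theorem}\label{two}
Assume (H1) and (H2), and fix any $\beta>0$. Parts (ii) and (iii) of Theorem~\ref{main}, without the conditions involving $\Pi$, hold with strategies in which every impulse map is $x\mapsto-\beta x$ or $x\mapsto0$. In particular, the closure of the set reachable by these strategies is $\K(a)$.
\end{theorem}

\begin{proof}
Take a strategy constructed in Theorem~\ref{main}. It comes from a programme with $f_r=\M_{t_r}^{p_r}c_r$. For $r=1,\dots,m$ in turn, replace the impulse $(t_r,p_r]$ by the impulses of Lemma~\ref{burst}, with $f=f_r$, tolerance $\delta$, and $x$ the state actually reached at $t_r$.

On the original intervals $(p_r,t_{r+1}]$, the new solution satisfies the equations of the programme with an additional force of norm at most $m\delta$. By (P1) and Lemma~\ref{cont}, for small $\delta$ every such perturbed system is solvable, so each stage of the construction can be carried out. As $\delta\to0$, its solution tends to the original one uniformly on $(p_m,a]$.
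\end{proof}

\section{Examples}\label{s6}

\begin{example}[No additive control]
Let $Z=L^2(0,\pi)$, let $A=\partial_x^2$ with Dirichlet conditions, and let $B=0$. Take $h(z)=\delta(z+\sin z)$ with any $\delta\ne0$. This is an autonomous version of the nonlinearity in the second example of \cite{SSH}. It is globally Lipschitz, so every $\eta\in(0,1)$ is allowed. Let $\Lambda_0$ be the set of $k\ge1$ for which the $k$th sine coefficient of $z_0$ is not zero.

\emph{The system is approximately controllable from $z_0$ if and only if $\Lambda_0$ has greatest common divisor $1$ and contains an even number.}

Identify functions with their odd $2\pi$-periodic extensions. If $n\ge2$ divides every element of $\Lambda_0$, then $z_0$ has period $2\pi/n$. If $\Lambda_0$ contains only odd numbers, then $z_0(x+\pi)=-z_0(x)$. Each symmetry defines a proper closed subspace preserved by $T(t)$ and $h$. This proves necessity.

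For sufficiency, apply Corollary~\ref{split} with $L=2\delta I$. Since $\K$ is invariant under $T(t)$, it is the closed span of $\{\sin kx:k\in\Lambda\}$ for some $\Lambda\supset\Lambda_0$. For a trigonometric polynomial $v\in\K$ we have
\[
v^3=\lim_{\epsilon\to0}6\epsilon^{-3}(\epsilon v-\sin\epsilon v)\in\K .
\]
By polarization, for $k,l,n\in\Lambda$ the space $\K$ contains
\[
4\sin kx\sin lx\sin nx=\sin(k+l-n)x+\sin(k-l+n)x+\sin(l+n-k)x-\sin(k+l+n)x .
\]
No nonzero terms on the right cancel. Thus $G=\Lambda\cup(-\Lambda)$ satisfies $G+G+G\subset G\cup\{0\}$.

Put $G'=G+G+G$, so that $G\subset G'\subset G\cup\{0\}$. We claim that $G'+l+n\subset G'$ for $l,n\in G$. Only an element $0=k_1+k_2+k_3$ of $G'$ needs checking. The $k_i$ are not all equal, so some $k_i+l+n$ is nonzero and lies in $G$. Adding the other two $k_i$ gives $l+n\in G'$. Under our hypothesis the sums $l+n$ generate $\mathbb Z$. Hence $G'=\mathbb Z$ and $\K=Z$.

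The nonnegative datum $z_0=2\sin x+\sin2x$ satisfies the condition. By Theorem~\ref{two}, a suitably timed sequence of the maps $z\mapsto-z/2$ and $z\mapsto0$ makes the solution follow any continuous path in $L^2(0,\pi)$ on $[a_0,a]$, to any accuracy.

The fixed lower limit is essential here. Suppose that the term $\M_0^{p_r}z$ is removed from \eqref{mild}, or that $\eta=1$. The function $h(z)+2|\delta|z$ preserves the sign of $z$, and the kernel of $A-2|\delta|$ preserves positivity. Picard iteration then shows that, for this $z_0$ and any strategy, $z(t)$ has one sign on $(0,\pi)$ at each time.
\end{example}

\begin{example}[Arbitrary growth]
Let $\Omega\subset\R^n$ be a bounded connected smooth domain, let $Z=U=C_0(\Omega)$, and let $A$ be the Dirichlet Laplacian. Take $Bu=\chi u$ with $0\ne\chi\in C_c(\Omega)$, and $h(z)=f\circ z$ with $f\in C^1(\R)$ and $f(0)=0$. Let $z_0=0$; any $z_0$ is allowed if (H2) holds.

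By Corollary~\ref{split}, $\K$ contains $T(t)BU$ for all $t$. If a measure annihilates $\K$, its heat evolution therefore vanishes where $\chi\ne0$. By analyticity in space it vanishes everywhere, so the measure is zero. Hence $\K=Z$.

Thus every continuous function on $[a_0,a]\times\overline\Omega$ with zero boundary values is a uniform limit of solutions that have no impulses on $[a_0,a]$. This includes $f(z)=-z^3$ and $f(z)=e^z-1$. For $\eta=1$ it is impossible, because every such limit solves the uncontrolled equation outside the support of $\chi$.
\end{example}

\begin{example}[The fractional Lorenz system]
Let $Z=\R^3$, $B=0$, and
\[
Az=(\alpha_1(z_2-z_1),\ \alpha_2z_1-z_2,\ -\alpha_3z_3),\qquad h(z)=(0,\,-z_1z_3,\,z_1z_2),
\]
with all $\alpha_i>0$. Let $\eta>1/2$, so that (H2) holds with $\nu=1$. The third axis is invariant. Suppose that $z_0$ is not on it. Since $A\K\subset\K$, neither of the first two coordinates vanishes identically on $\K$. Choose $v\in\K$ with $v_1v_2\ne0$. Then $\K$ contains
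\[
w=h(v)/v_1=(0,-v_3,v_2),\qquad h(v+w)-h(v)=-v_1(0,v_2,v_3).
\]
Together with $v$ these vectors span $\R^3$. So every point of $\R^3$ can be reached exactly by scalar impulses if and only if $z_0$ is off the third axis.
\end{example}

\section{Concluding remarks}\label{s7}

When the lower limit is fixed and the controller chooses scalar non-instantaneous impulses, the closure of the reachable set of a semilinear Riemann--Liouville system is the subspace $\K(a)$. For this control problem, approximate and finite-approximate controllability are equivalent, and the nonlinearity need not be globally Lipschitz.

The results do not cover systems whose impulses are all prescribed in advance, as they are in \cite{SSH}. The strategies are open-loop and depend on the model and on $z_0$. We give no bound on the number of impulses, on the gaps between them, or on the size of the state before the last one ends. Some sign reversal is needed in general: for a positive semigroup with $h=0$, $B=0$ and $z_0\ge0$, nonnegative profiles keep the solution nonnegative. It remains open how many impulses a given accuracy requires, and what can be reached under a minimal dwell time or a bound on the state.

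\begin{thebibliography}{99}
\bibitem{AS} A. A. Agrachev, A. V. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.
\bibitem{Bu} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1361--1380.
\bibitem{CFK} P. Cannarsa, G. Floridia, A. Y. Khapalov, Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign, arXiv:1510.04203.
\bibitem{CDV} A. Carbotti, S. Dipierro, E. Valdinoci, Local density of Caputo-stationary functions of any order, arXiv:1809.04005.
\bibitem{CEM} S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.
\bibitem{DSV} S. Dipierro, O. Savin, E. Valdinoci, All functions are locally $s$-harmonic up to a small error, \emph{J. Eur. Math. Soc.} 19 (2017), 957--966.
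\bibitem{DPU} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.
\bibitem{FY} K. Fujishiro, M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, \emph{Appl. Anal.} 93 (2014), 1793--1810.
\bibitem{He} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
\bibitem{HO} E. Hern\'andez, D. O'Regan, On a new class of abstract impulsive differential equations, \emph{Proc. Amer. Math. Soc.} 141 (2013), 1641--1649.
\bibitem{Ja} J. Janno, Uniqueness of simultaneous reconstruction of general space- and time-dependent sources and initial states in fractional diffusion equations and systems from single boundary measurements, arXiv:2604.25266.
\bibitem{LL} Z. Liu, X. Li, Approximate controllability of fractional evolution systems with Riemann--Liouville fractional derivatives, \emph{SIAM J. Control Optim.} 53 (2015), 1920--1933.
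\bibitem{LZ} Q. L\"u, E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, \emph{Math. Control Signals Systems} 28 (2016), Art. 10.
\bibitem{Ma} N. I. Mahmudov, Finite-approximate controllability of fractional evolution equations: variational approach, \emph{Fract. Calc. Appl. Anal.} 21 (2018), 919--936.
\bibitem{Na} K. Naito, Controllability of semilinear control systems dominated by the linear part, \emph{SIAM J. Control Optim.} 25 (1987), 715--722.
\bibitem{Pa} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.
\bibitem{RS} A. R\"uland, M. Salo, Quantitative approximation properties for the fractional heat equation, arXiv:1708.06300.
\bibitem{SSH} L. Sahijwani, N. Sukavanam, A. Haq, Non-instantaneous impulsive Riemann--Liouville fractional differential systems: existence and controllability analysis, arXiv preprint, December 2021.
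\bibitem{SRM} R. Sakthivel, Y. Ren, N. I. Mahmudov, On the approximate controllability of semilinear fractional differential systems, \emph{Comput. Math. Appl.} 62 (2011), 1451--1459.
\bibitem{SWW} A. Stanislavsky, K. Weron, A. Weron, Diffusion and relaxation controlled by tempered $\alpha$-stable processes, \emph{Phys. Rev. E} 78 (2008), 051106.
\bibitem{WIO} J. Wang, A. G. Ibrahim, D. O'Regan, Controllability of Hilfer fractional noninstantaneous impulsive semilinear differential inclusions with nonlocal conditions, \emph{Nonlinear Anal. Model. Control} 24 (2019), 958--984.
\bibitem{HZ} H. X. Zhou, Approximate controllability for a class of semilinear abstract equations, \emph{SIAM J. Control Optim.} 21 (1983), 551--565.
\bibitem{ZJ} Y. Zhou, F. Jiao, Existence of mild solutions for fractional neutral evolution equations, \emph{Comput. Math. Appl.} 59 (2010), 1063--1077.
\end{thebibliography}

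\end{document}
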